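# Equivalence Queries in Angluin-Style Learning of NFA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NL\* of Bollig, Habermehl, Kern, and Leucker learns the canonical residual finite-state automaton (RFSA) of a regular language with $O(n^2)$ equivalence queries, where $n$ is the size of the minimal DFA. We show that $kh+r+2$ equivalence queries suffice, in time polynomial in $n$ and the counterexample length. Here $k$ is the size of a minimal NFA, $r$ is the size of the canonical RFSA, and $h$ is at most the size of any NFA for the complement. NL\* does not meet this bound. Over a fixed alphabet and with shortest counterexamples, it asks $\Omega(n)$ equivalence queries on languages for which $O(\log^4 n)$ suffice, and $\Omega(n^2)$ in the worst case. Finally, if pseudorandom functions exist in $\mathrm{NC}^1$, then no polynomial-time learner manages with $n^{1-\varepsilon}$ equivalence queries, even for languages with $r\le n^{\varepsilon}$.

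## 1 Introduction

When automata learning is applied in verification, the two kinds of queries in Angluin's model [1] have very different costs. A membership query is a single test. An equivalence query calls for a model checker or a whole conformance test suite. The number of equivalence queries is therefore an important measure of a learning algorithm.

For deterministic finite automata (DFA), this measure is well understood. Angluin's algorithm L\* asks at most $n$ equivalence queries for a target with $n$ states, and so does the variant of Rivest and Schapire [15]. Balcázar et al. [3] showed that polynomially many membership queries can save no more than a logarithmic factor.

For non-deterministic finite automata (NFA), less is known. Denis et al. [8] introduced residual finite-state automata (RFSA), a class of NFA with a canonical form that can be exponentially smaller than the minimal DFA. Bollig et al. [6] designed the algorithm NL\* to learn this form. They proved a bound of $O(n^2)$ equivalence queries, but observed in experiments that NL\* asks far fewer than L\*. Later work reduced the number of membership queries by a better treatment of counterexamples [7, 9], and the bound on equivalence queries in [7] is again $O(n^2)$. Kasprzik [10] obtained the canonical RFSA in two steps, by first learning a DFA for the reversed language. This leaves two questions. Is the quadratic bound attained? And when does a small NFA make a small number of equivalence queries possible?

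In this paper, we answer the first question and give upper and lower bounds for the second. Let $k$ be the size of a minimal NFA for the target, and let $r$ be the size of its canonical RFSA. We use a further parameter $h$, the *height* of the target, which is at most the size of any NFA for its complement. We show that the canonical RFSA can be learned with $kh+r+2$ equivalence queries, however large the DFA is (Theorem 1). The first phase of the learner is the algorithm of Rivest and Schapire. What is new about this phase is its analysis.

Moreover, we prove two lower bounds for NL\*. Both hold over a five-letter alphabet, for every teacher that returns shortest counterexamples. NL\* can ask $\Omega(n^2)$ equivalence queries, so the bound of [6] is tight (Theorem 2). It can also ask $\Omega(n)$ of them when $k$, $h$, and $r$ are all $O(\log^2 n)$, which is exponentially more than necessary (Theorem 3).

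Finally, a small RFSA alone does not help. Assuming pseudorandom functions in $\mathrm{NC}^1$, every polynomial-time learner needs more than $n^{1-\varepsilon}$ equivalence queries on some languages with $r\le n^\varepsilon$, whatever form its hypotheses take (Theorem 4).

Our upper bound removes the dependence on $n$ only from the equivalence queries. The running time, the membership queries, and the intermediate hypotheses are still polynomial in $n$. We do not obtain a learner whose total cost is polynomial in the non-deterministic sizes.

## 2 Preliminaries

We fix a finite alphabet $\Sigma$ and write $\epsilon$ for the empty word. An NFA is a tuple $(Q,Q_0,F,\delta)$, and its size is $|Q|$. The language accepted from a state $q$ is $L_q$. All DFA are complete.

### 2.1 Residual Finite-State Automata

The *residuals* of a language $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$.

**Definition 1 (Prime Residuals and Private Words).** A residual is *composed* if it is the union of a non-empty family of other residuals, and *prime* otherwise. A word $v$ of a residual $X$ is *private* to $X$ if no residual strictly contained in $X$ contains $v$.

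Thus a non-empty residual is prime iff it has a private word. As in [6], an empty residual counts as prime.

**Definition 2 (Canonical RFSA).** For a set $P$ of residuals of $L$, let $\mathcal R_P$ be the NFA with states $P$, initial states $\{X\in P\mid X\subseteq L\}$, final states $\{X\in P\mid \epsilon\in X\}$, and
$$\delta(X,a)=\{Y\in P\mid Y\subseteq a^{-1}X\}.$$
If $P$ consists of all prime residuals, then $\mathcal R_P$ is the *canonical RFSA* of $L$.

The canonical RFSA accepts $L$ [8]. We write $n(L)$, $r(L)$, and $k(L)$ for the sizes of the minimal DFA, the canonical RFSA, and a minimal NFA, omitting $L$ when it is clear. We have $k\le r\le n$.

### 2.2 Queries and Tables

A *membership query* asks whether a word is in the target $L$. An *equivalence query* submits a hypothesis. The teacher either confirms it or returns a word that it misclassifies. Learning ends with a confirmed hypothesis. We write $m$ for the length of the longest counterexample. A learner runs in *polynomial time* if, at every moment, the time it has used is polynomial in $n$ and the length of the longest counterexample so far.

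A *table* is given by finite sets $U,V\subseteq\Sigma^*$, both containing $\epsilon$. The words of $V$ are its *columns*. For $u\in U\cup U\Sigma$ we put
$$row(u)=V\cap u^{-1}L.$$
Since we treat rows as sets, the join and the covering relation of [6] become union and inclusion. The rows of words in $U$ are the *upper* rows. A row is *prime* if it is not the union of a non-empty family of other rows.

### 2.3 The Learning Algorithm NL\*

NL\* starts with $U=V=\{\epsilon\}$ and extends its table in three ways.

- *Closedness step.* If $row(ua)$ is prime and is not an upper row, where $u\in U$ and $a\in\Sigma$, add $ua$ to $U$.
- *Consistency step.* If $u,u'\in U$, $a\in\Sigma$, and $v\in V$ satisfy $row(u')\subseteq row(u)$, $u'av\in L$, and $uav\notin L$, add $av$ to $V$.
- *Equivalence step.* If neither step applies, submit the hypothesis $\mathcal H$ defined below. If a counterexample is returned, add all its suffixes to $V$.

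The states of $\mathcal H=(Q,Q_0,F,\delta)$ are the prime upper rows. A state is initial if it is contained in $row(\epsilon)$, and final if it contains $\epsilon$. For $u\in U$, the $a$-successors of the state $row(u)$ are the states contained in $row(ua)$.

NL\* terminates after $O(n^2)$ equivalence queries [6, Theorem 3]. We also need the following facts.

**Lemma 1 ([6, Lemmas 1–3]).** *Every hypothesis of NL\* satisfies the following.*

1. *If $u\in U$ and $q\in\delta(Q_0,u)$, then $q\subseteq row(u)$.*
2. *For $q\in Q$ and $v\in V$, we have $v\in q$ iff $v\in L_q$.*
3. *For $q,q'\in Q$, we have $q\subseteq q'$ iff $L_q\subseteq L_{q'}$.*

Our results on NL\* hold for every order in which it performs the applicable steps.

## 3 Learning with Few Equivalence Queries

We first bound the number of times a new column can refute an inclusion between rows. We then give a learner that uses its counterexamples only to find such columns and to find prime residuals.

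### 3.1 From Staircases to Tables

**Definition 3 (Height).** A *staircase* for $L$ is a sequence $(u_1,v_1),\dots,(u_t,v_t)$ of pairs of words such that $u_iv_i\notin L$ for all $i$, and $u_iv_j\in L$ for all $j<i$. The *height* $h(L)$ is the greatest length of a staircase.

A staircase is a triangular fooling set [5] for the complement of $L$. Triangular submatrices are also a standard tool in communication complexity [12].

**Lemma 2.** *The residuals $u_i^{-1}L$ of a staircase are pairwise distinct, so $h\le n$. Moreover, every NFA for $\Sigma^*\setminus L$ has at least $h$ states.*

*Proof:* For $j<i$, the word $v_j$ is in $u_i^{-1}L$ but not in $u_j^{-1}L$.

Given an NFA for the complement, fix an accepting run on each $u_iv_i$, and let $q_i$ be its state after $u_i$. If $q_i=q_j$ with $j<i$, then the NFA accepts $u_iv_j$, which belongs to $L$. Hence the $q_i$ are distinct. □

**Definition 4 (Refinement Sequence).** A sequence of triples of words $(x_i,y_i,v_i)$ is a *refinement sequence* for $L$ if, for every $i$,

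- $x_iv_i\in L$ and $y_iv_i\notin L$, and
- for all $j<i$, $x_iv_j\in L$ implies $y_iv_j\in L$.

In other words, $v_i$ refutes an inclusion between two residuals that no earlier $v_j$ refutes.

**Lemma 3.** *Every refinement sequence has length at most $kh$.*

*Proof:* Take an NFA for $L$ with $k$ states. For each $i$, fix an accepting run on $x_iv_i$, and colour $i$ with the state of this run after $x_i$.

Let $j<i$ have the same colour. The first part of the $i$-th run and the second part of the $j$-th run form an accepting run on $x_iv_j$. So $x_iv_j\in L$, and therefore $y_iv_j\in L$. Since $y_iv_i\notin L$, the pairs $(y_i,v_i)$ of any one colour form a staircase. Each of the $k$ colours thus occurs at most $h$ times. □

### 3.2 The Algorithm

The learner has two phases. The first is the table algorithm of Rivest and Schapire [15], which finds the minimal DFA. The second selects the prime residuals among its states.

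**Phase 1.** Start with $U=V=\{\epsilon\}$ and repeat the following steps.

1. While some $row(ua)$ is not an upper row, add $ua$ to $U$.
2. Submit the DFA with states $U$, initial state $\epsilon$, and final states $U\cap L$, in which the letter $a$ leads from $u$ to the $u'\in U$ with $row(u')=row(ua)$. If it is confirmed, go to Phase 2.
3. Let $a_1\cdots a_\ell$ be the counterexample, and let $u_i$ be the state reached after $i$ letters. By binary search, find an $i$ such that, for $v=a_{i+2}\cdots a_\ell$, exactly one of $u_ia_{i+1}v$ and $u_{i+1}v$ is in $L$. Add $v$ to $V$.

**Phase 2.** Start with $P=\{\emptyset\}$ if $\emptyset$ is a residual, and with $P=\emptyset$ otherwise. Repeat the following steps.

4. Submit $\mathcal R_P$. If it is confirmed, return it.
5. Let $a_1\cdots a_\ell$ be the counterexample, and put $Z_0=L$. For $i=0,1,\dots$, look for an $X_i\in P$ with $a_{i+1}\cdots a_\ell\in X_i\subseteq Z_i$, and put $Z_{i+1}=a_{i+1}^{-1}X_i$.
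6. At the first $i$ for which there is no such $X_i$, add to $P$ an inclusion-minimal residual $X$ with $a_{i+1}\cdots a_\ell\in X\subseteq Z_i$.

**Theorem 1.** *Let $L$ be regular and let $e=\min(n,kh+1)$. For every teacher, the algorithm returns the canonical RFSA of $L$ after at most $e+r+1$ equivalence queries and $O\big(e\,(|\Sigma|n+\log(m+2))\big)$ membership queries. Its running time is polynomial in $n$, $m$, and $|\Sigma|$.*

*Proof:* In Phase 1, the words of $U$ always have distinct rows. So the DFA of step 2 is well defined, and $|U|\le n$.

In step 3, consider the words $u_ia_{i+1}\cdots a_\ell$ for $0\le i\le\ell$. The first is the counterexample. The last is in $L$ iff the hypothesis accepts the counterexample. Exactly one of these two is therefore in $L$, and binary search finds the required $i$.

The words $u_ia_{i+1}$ and $u_{i+1}$ agree on all earlier columns and differ on $v$. Call them $x$ and $y$, in such a way that $xv\in L$. The triples $(x,y,v)$ from successive counterexamples form a refinement sequence. By Lemma 3, there are at most $kh$ counterexamples. Each of them also makes $U$ grow, so there are at most $n-1$.

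Hence Phase 1 asks at most $e$ equivalence queries, and $|V|\le e$. Its membership queries fill a table with at most $(|\Sigma|+1)ne$ entries and perform fewer than $e$ binary searches. The confirmed DFA has at most $n$ states and is therefore minimal.

Phase 2 needs no membership queries, because membership in a residual and inclusion between residuals can be decided in polynomial time on this DFA. By induction on word length, every state $Y$ of $\mathcal R_P$ satisfies $L_Y\subseteq Y$, and every state reached on a word $u$ is contained in $u^{-1}L$. In particular $L(\mathcal R_P)\subseteq L$, so every counterexample belongs to $L$.

The search in step 5 fails for some $i\le\ell$, since otherwise $X_0,\dots,X_\ell$ would be an accepting run. At that point $Z_i$ is a residual containing $a_{i+1}\cdots a_\ell$, so the residual $X$ of step 6 exists. By minimality, this word is private to $X$. Thus $X$ is prime, and it is not yet in $P$. Phase 2 therefore receives at most $r$ counterexamples.

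Finally, suppose that $L(\mathcal R_P)=L$. Let $X=u^{-1}L$ be a non-empty prime residual with private word $v$. After reading $u$, an accepting run on $uv$ is in a state $Y\in P$ with $v\in Y\subseteq X$. Hence $Y=X$. So $P$ is the set of all prime residuals. □

The number of equivalence queries is thus at most $kh+r+2$, and also at most $2n+1$.

## 4 NL\* by means of Two Examples

We now construct two families of languages on which NL\* asks many equivalence queries. In both, we show that the table must contain many words of the same length and that consistency steps supply few of them. A counterexample supplies at most one, since it has at most one suffix of each length.

From now on, $\Sigma=\{0,1,\#,c,d\}$.

### 4.1 What the Table Must Contain

**Lemma 4.** *Let $K$ be a language whose words have length at most $\ell$. Consider a hypothesis $\mathcal H$ of NL\* whose table is filled according to $K$. Suppose that $\mathcal H$ agrees with $K$ on all words of length at most $2\ell$.*

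1. *If $u\in U$ has a non-empty prime row, then the words of length at most $\ell$ in $L_{row(u)}$ are exactly those of $u^{-1}K$.*
2. *Every non-empty prime residual of $K$ equals $u^{-1}K$ for such a word $u$.*
3. *Every non-empty prime residual of $K$ has a private word in $V$.*

*Proof:* 1. Let $S=\delta(Q_0,u)$. By Lemma 1(1), all members of $S$ are contained in $row(u)$. If $v\in row(u)$, then $\mathcal H$ accepts $uv$, so by Lemma 1(2) some member of $S$ contains $v$. Hence $row(u)=\bigcup S$. As this row is non-empty and prime, it belongs to $S$. Lemma 1(3) now gives $L_{row(u)}=u^{-1}L(\mathcal H)$. The claim follows because $|u|\le\ell$.

2. Let $X=y^{-1}K$ have the private word $v$. Then $|y|,|v|\le\ell$, and some $q\in\delta(Q_0,y)$ accepts $v$.

Suppose that $q$ is the empty row. Then $q$ is not final, so $v\ne\epsilon$. By Lemma 1(3), every state accepts $v$. So $\mathcal H$ accepts $zv$, where $z$ is a longest word of $K$. This is impossible, since $zv\notin K$ and $|zv|\le2\ell$.

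Thus $q=row(u)$ for a word $u$ as in part 1. That part gives $v\in u^{-1}K\subseteq L_q\subseteq y^{-1}L(\mathcal H)$. Since $\mathcal H$ is correct up to length $2\ell$, we get $u^{-1}K\subseteq X$. As $v$ is private, $u^{-1}K=X$.

3. For each non-empty prime residual $Y$, let $u_Y$ be a word given by part 2. Suppose that $V$ contains no private word of $X$. Each $v\in row(u_X)$ then lies in a residual strictly contained in $X$. A minimal such residual is prime, because $v$ is private to it. Hence $row(u_X)$ is a union of rows $row(u_Y)$ with $Y\subsetneq X$. Being non-empty and prime, it equals one of them. Part 1 then gives $X=Y$, a contradiction. □

The next lemma says that sufficiently long words of the target do not affect the beginning of a run.

**Lemma 5.** *Let the words of $K$ have length at most $\ell$, and let the regular language $L$ agree with $K$ on all words of length at most $3\ell+2$. Run NL\* on $L$ with shortest counterexamples. Call* first stage *the part of the run up to and including the first hypothesis that is correct on all words of length at most $2\ell$. During the first stage, the table is filled according to $K$, and all words of $U$ have length at most $\ell+1$.*

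*Proof:* We show by induction that words of $U$ have length at most $\ell+1$ and columns have length at most $2\ell$. While this holds, all table entries concern words of length at most $3\ell+2$, so they agree with $K$.

A consistency step adds a suffix of a word of $K$. A counterexample received before the last hypothesis of the stage has length at most $2\ell$. If $u\in U$ has length $\ell+1$, then $row(u)$ and $row(ua)$ are both empty, so no closedness step adds $ua$. □

The first stage ends, because NL\* terminates. Lemma 4 applies to its last hypothesis.

### 4.2 The Quadratic Bound Is Tight

Let $t\ge3$ and $s=2^t$. For $x,y\in\{0,1\}^t$, write $x\otimes y=x_1y_1\cdots x_ty_t$. With all indices ranging over $\{0,1\}^t$, define
$$B_x=\{x\otimes y\mid y\in\{0,1\}^t\},\qquad C_y=\{x\otimes y\mid x\in\{0,1\}^t\},\qquad D_y=\bigcup_{y'\ne y}C_{y'}.$$
Put $\ell=3t+2$ and $N=3\ell+3$, and let
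$$K=\bigcup_x 0x\#B_x\ \cup\ \bigcup_y 1y\#C_y,\qquad L=K\ \cup\ \bigcup_y d^Ny\,\big(\#D_y\cup\{c\}\big).$$
The idea is that $x\otimes y$ is the only word that refutes the inclusion $B_x\subseteq D_y$.

**Theorem 2.** *The language $L$ has $n=\Theta(s)$. With shortest counterexamples, NL\* asks at least $s^2-4s=\Omega(n^2)$ equivalence queries and $\Omega(n^3)$ distinct membership queries on $L$.*

*Proof:* The residuals $B_x$ are distinct, so $n\ge s$. The words of $L$ have $O(s)$ prefixes that do not extend beyond a letter $\#$. After $\#$ and $j$ further letters, a non-empty residual is either $\{0,1\}^{2t-j}$ or is determined by $j$, its type ($B$, $C$, or $D$), and the unread part of its index. This gives $\sum_{j\le 2t}O(2^{t-j/2})=O(s)$ residuals. Hence $n=\Theta(s)$.

Let $W=\{0,1\}^{2t}$. The only residuals of $L$ that meet $W$ are the $B_x$, $C_y$, and $D_y$. All of them have at least $s$ elements, while $|B_x|=|C_y|=s$. So $B_x$ and $C_y$ are prime, both for $L$ and for $K$.

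The only residuals containing the word $c$ are the sets $E_y=\#D_y\cup\{c\}$. They all have the same size, so they are prime as well. The only word with residual $E_y$ is $d^Ny$, and the only word with residual $D_y$ is $d^Ny\#$.

*The final table satisfies $W\subseteq V$.* Since $L$ is finite, Lemma 4 applies to $L$ and the final hypothesis. For all $x$ and $y$, it yields words $u,u'\in U$ with residuals $B_x$ and $E_y$ whose rows are states. If $row(u)\subseteq row(u'\#)$, then $row(u)$ is a $\#$-successor of $row(u')$. By Lemma 4(1), this gives $\#B_x\subseteq E_y$, which is false. So $V$ meets $B_x\setminus D_y=\{x\otimes y\}$.

*No word with residual $D_y$ ever enters $U$.* During the first stage, $d^Ny\#$ is too long, by Lemma 5. At the end of this stage, Lemma 4 shows that $U$ contains, for each $y'$, a word with residual $C_{y'}$ and a non-empty row. These rows remain non-empty and pairwise disjoint. From then on, the row of $d^Ny\#$ is the union of $s-1$ of them. It is not prime, so no closedness step adds this word.

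*Consistency steps add at most $4s$ words of $W$.* Suppose that such a step adds $z\in W$. It uses words $u,u'\in U$ with $row(u')\subseteq row(u)$, $u'z\in L$, and $uz\notin L$. By the previous paragraph, $X=u'^{-1}L$ is one of the $2s$ sets $B_x$ and $C_y$.

If $V$ already contained two words of $X$, then $u^{-1}L$ would contain both. It would then also be one of these $2s$ sets. Two distinct such sets share at most one word, so $u^{-1}L=X$, contradicting $uz\notin L$. Thus $|V\cap X|\le1$ before the step, and the step adds a new word of $X$. This happens at most twice for each $X$.

The remaining words of $W$, of which there are at least $s^2-4s$, come from distinct counterexamples. Finally, the table has entries for the $s^3$ distinct words $d^Nyz$ with $z\in W$. □

### 4.3 An Exponential Gap

For the second example we need a small canonical RFSA. We obtain it by making all states of a given NFA accessible behind a common prefix.

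**Definition 5 (Guarded Language).** Let $K$ be a language in which the letter $d$ does not occur. Suppose that $K$ is the union of the languages of several DFA whose states, taken together, are $q_1,\dots,q_g$. For a word $\pi$ that starts with $d$, put
$$K^\pi=K\ \cup\ \bigcup_{j=1}^g \pi d^j\#L_{q_j}.$$

**Lemma 6.** *With $b=|\pi|+2g+2$, we have $r(K^\pi)\le b$, $\;n(K^\pi)\le n(K)+b$, and $h(K^\pi)\le h(K)+b$.*

*Proof:* Suppose that $u$ is empty or starts with $d$. Then either $u$ is a prefix of $\pi d^g$, or its residual is empty, or its residual is some $L_{q_j}$. Such words give at most $b$ residuals, and these include all $L_{q_j}$.

Every other word $u$ has the residual $u^{-1}K$. This is a union of sets $L_{q_j}$, so it is one of them or is composed. The bounds on $r$ and $n$ follow.

By Lemma 2, a staircase for $K^\pi$ has at most $b$ pairs whose first word is empty or starts with $d$. The other pairs form a staircase for $K$. □

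Let $t\ge2$. For $x\in\{0,1\}^t$, $1\le i\le t$, and $a\in\{0,1\}$, define
$$X_x=\{0,1\}^t\cup\{c^jx_j\mid 1\le j\le t\},\qquad Y_{i,a}=\{z\in\{0,1\}^t\mid z_i\ne a\}\cup\{c^ia\}.$$
Let
$$K=\bigcup_x x\#X_x\ \cup\ \bigcup_{i,a}c^ia\#Y_{i,a}.$$
Its words have length at most $\ell=2t+3$. It is the union of the $4t+1$ languages
$$\{0,1\}^t\#\{0,1\}^t,\qquad \{x\#c^ia\mid x\in\{0,1\}^t,\ x_i=a\},\qquad c^ia\#Y_{i,a},$$
each of which has a DFA with $O(t)$ states. Using these DFA, let $L=K^\pi$ with $\pi=d^{3\ell+3}$.

**Theorem 3.** *The language $L$ has $n=\Theta(2^t)$ and $k,r,h=O(t^2)$. The algorithm of Section 3.2 learns its canonical RFSA with $O(\log^4 n)$ equivalence queries from every teacher. With shortest counterexamples, NL\* asks $\Omega(n)$ equivalence queries.*

*Proof:* The residuals $X_x$ are distinct, so $n\ge2^t$. For the upper bound, consider the residuals of $K$. The words $x\#$ have $O(2^t)$ prefixes. The residual of $x\#c^j$ depends only on $j$ and $x_j\cdots x_t$, which gives another $O(2^t)$ residuals. All other words give $O(t^2)$ residuals. By Lemma 6, $n=\Theta(2^t)$ and $k\le r=O(t^2)$.

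Let $M_{i,a}=\{x\#c^ia\mid x\in\{0,1\}^t,\ x_i\ne a\}$ and $S=K\cup\bigcup_{i,a}M_{i,a}$. The language $S$ contains all words $x\#c^ia$, regardless of $x$, and has a DFA with $O(t^2)$ states. The complement of $K$ is the union of $\Sigma^*\setminus S$ and the $2t$ languages $M_{i,a}$. It therefore has an NFA with $O(t^2)$ states. Lemmas 2 and 6 give $h=O(t^2)$, and Theorem 1 gives $O(t^4)$ equivalence queries.

We claim that $x$ is the only private word of the residual $X_x$ of $K$. Each $Y_{i,x_i}$ is a residual strictly contained in $X_x$, and
$$\bigcup_i Y_{i,x_i}=X_x\setminus\{x\}.$$
So no other word is private. The residuals containing $x$ are the $X_{x'}$ and the $Y_{i,a}$ with $a\ne x_i$. The former have the same size as $X_x$. The latter contain $c^ia\notin X_x$. Hence none of them is strictly contained in $X_x$, which proves the claim.

By Lemmas 4 and 5, $V$ contains all of $\{0,1\}^t$ at the end of the first stage. The triples $(u',u,av)$ of successive consistency steps form a refinement sequence. By Lemma 3, these steps add at most $kh=O(t^4)$ columns. So NL\* receives at least $2^t-O(t^4)$ counterexamples. □

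## 5 A Lower Bound for All Polynomial-Time Learners

Can the height be removed from Theorem 1? Without a time bound and with arbitrary hypotheses, it can. There are $2^{O(|\Sigma|k^2)}$ NFA with $k$ states, so for known $k$ the halving algorithm [11] asks $O(|\Sigma|k^2)$ equivalence queries. We show that, under a cryptographic assumption, no polynomial-time learner comes close to this. We allow as a hypothesis any description that can be evaluated on a word in polynomial time.

**Definition 6 (Pseudorandom Functions in $\mathrm{NC}^1$).** These are keyed functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$, computed by circuits of bounded fan-in and depth $O(\log\lambda)$, with the following property. No probabilistic polynomial-time oracle algorithm distinguishes $F_\kappa$, for a random key $\kappa$, from a random function with non-negligible advantage.

Such functions exist under the decisional Diffie–Hellman assumption, for example [13]. The proof below uses the repetition of the input from Pitt and Warmuth [14]. Like Angluin and Kharitonov [2], it checks the encoding by a union of DFA. In contrast to their setting, our learner may spend time polynomial in the size of the minimal DFA, which is enough to learn the target. The bound concerns its equivalence queries alone.

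**Theorem 4.** *Assume that pseudorandom functions exist in $\mathrm{NC}^1$, and let $0<\varepsilon<1$. There is a class of regular languages over $\Sigma$, with unbounded $n$ and with $r\le n^\varepsilon$ and $h\ge n^{1-\varepsilon}$, that no polynomial-time learner learns from every teacher with at most $n^{1-\varepsilon}$ equivalence queries.*

*Proof:* *The languages.* By Barrington's theorem [4], a circuit of depth $O(\log\lambda)$ is simulated by a branching program of width 5 and polynomial length. Let $R=\lambda^{O(1)}$, with $R\ge2$, bound this length for all output bits of all $F_\kappa$.

Let $T=\lambda^\gamma$, where the integer $\gamma$ is fixed below, and let $\lambda$ be large. For $0\le i<T$, let $u_i\in\{0,1\}^\lambda$ encode $i$. Define
$$w_i=u_i^{\,R}\,F_\kappa(u_i),\qquad K=\{0,1\}^*\setminus\{w_i\mid 0\le i<T\}.$$
A binary word is in $K$ iff at least one of the following holds:

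- its length is not $(R+1)\lambda$;
- two positions at distance $\lambda$ among the first $R\lambda$ carry different bits;
- its first $\lambda$ bits encode a number that is at least $T$;
- for some $j$, the $j$-th of its last $\lambda$ bits differs from the output of the $j$-th branching program, where each instruction reads its own block of $\lambda$ bits.

Hence $K$ is a union of DFA languages with $\lambda^{O(1)}$ states in total. Our class consists of the languages $L=K^\pi$ with $\pi=d\rho$ and $\rho\in\{0,1\}^\lambda$.

Write $w_i=u_iv_i$. Since $R\ge2$, we have $u_iv_j\in L$ for $i\ne j$. So the pairs $(u_i,v_i)$ form a staircase. Also $n(K)\le T(R+1)\lambda+3$. By Lemmas 2 and 6, there is a constant $\beta$, independent of $\gamma$, such that
$$r\le\lambda^\beta\qquad\text{and}\qquad T\le h\le n\le T\lambda^\beta .$$
Choose $\gamma\ge(\beta+1)/\varepsilon$. Then $n^\varepsilon\ge\lambda^{\beta+1}$. It follows that $r\le n^\varepsilon$ and $n^{1-\varepsilon}\le T/\lambda\le h$.

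*The distinguisher.* Suppose that a learner as in the statement exists. Given an oracle $G$, we compute the words $w_i=u_i^RG(u_i)$ and run the learner. We answer its membership queries according to the resulting language $K$.

We divide the indices into $T/\lambda$ groups of size $\lambda$ and use the $j$-th group for the $j$-th equivalence query. For each $i$ in this group, we draw $z_i\in\{0,1\}^\lambda$ uniformly and put $w_i'=u_i^Rz_i$. We then proceed as follows.

- If the hypothesis accepts some $w_i$ of the group, return this word.
- Otherwise, if it rejects some $w_i'\ne w_i$ of the group, return that word.
- Otherwise, stop and output 1.

We output 0 if the learner exceeds its time bound or asks more than $T/\lambda$ equivalence queries. Both $n$ and the counterexample length are polynomial in $\lambda$, so this takes polynomial time.

*The pseudorandom case.* Let $G=F_\kappa$, and consider the target $K^{d\rho}$ for a uniformly random $\rho$. All counterexamples that we return are valid. Our membership answers are correct unless a queried word starts with $d\rho$. The simulation does not depend on $\rho$, so this has probability at most $\lambda^{O(1)}2^{-\lambda}$.

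Outside this event, the learner receives only correct answers. Unless we have already output 1, it submits a correct hypothesis within its bounds, and we output 1 then. So we output 1 with probability $1-o(1)$.

*The random case.* Let $G$ be a random function. Modify the simulation so that a membership query for $w_i$ is answered positively as long as the group of $i$ has not been used. In the modified simulation, the values $G(u_i)$ of unused groups are independent of everything the learner has seen. The two simulations therefore differ with probability at most $\lambda^{O(1)}2^{-\lambda}$.

Fix a hypothesis of the modified simulation and an index $i$ of its group. Let $p$ be the probability that the hypothesis accepts $u_i^Rz$ for a uniformly random $z$. The words $G(u_i)$ and $z_i$ are independent and uniform. So $i$ yields no counterexample with probability at most
$$(1-p)p+2^{-\lambda}\le\tfrac12 .$$
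These events are independent for the $\lambda$ indices of the group. We thus stop at a given equivalence query with probability at most $2^{-\lambda}$, and we output 1 with probability $o(1)$ overall. This contradicts Definition 6. □

The dependence on $k$ cannot be removed either. Complementing the languages of Theorem 4 leaves $n$ unchanged, and by Lemma 2 it gives languages of height at most $n^\varepsilon$. The same lower bound holds for them, since a learner can negate its hypotheses and the answers it receives.

## 6 Conclusion

We showed that the canonical RFSA can be learned, in time polynomial in the size of the minimal DFA, with a number of equivalence queries that is bounded in terms of non-deterministic sizes alone. The bound involves both the language and its complement. If pseudorandom functions exist in $\mathrm{NC}^1$, a small automaton for only one of them is not enough. NL\* can miss the bound by an exponential factor, and its own quadratic bound is tight. The advantage that it shows in experiments therefore does not follow from the small size of the RFSA.

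The main question that we leave open is whether exact learning, with any form of hypothesis, is possible in total time polynomial in $k$, $h$, and $m$.
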